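# PURE STRATEGIES IN REPEATED MATRIX GAMES WHEN NATURE'S FREQUENCIES NEED NOT CONVERGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix a real $r\times s$ matrix $A=\|a(i,j)\|$ with rows $a_1,\dots,a_r$. At play $n$ an experimenter names a row $y_n$, nature names a column $x_n$, and the experimenter receives $a(y_n,x_n)$. His strategy is *pure* if $y_n$ is determined by $x_1,\dots,x_{n-1}$. Let $Q(N)$ be the vector of column counts in the first $N$ plays, and let $F(z)=\max_i a_i\cdot z$. The *regret* of a strategy $g$ is
$$R_g(N)=F(Q(N))-\sum_{n=1}^N a(y_n,x_n).$$
We write $R_i$ for the regret of always playing row $i$. Pure strategies *suffice* for a class of sequences if one pure strategy has regret $o(N)$ on every member of the class.

The mixed strategies of Hannan [11] and Blackwell [5] keep the regret below $o(N)$ against every sequence. Pure strategies in general cannot [8]. Baum, Ferguson and Katz [3] proved that pure strategies do suffice when $Q(N)/N$ converges.

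Two later lines of work bear on the question. Playing the current best row has regret at most a constant times the number of changes of leader, and this rule has been combined with mixed strategies in [12] and [2]. Bhaskara, Cutkosky, Kumar and Purohit [4, Theorem 10] merge finitely many deterministic algorithms with monotone regret bounds, losing a factor proportional to their number; see also [1]. Applied to the rows, their method already replaces convergence by the assumption that some $R_i(N)$ is $o(N)$, and it loses a factor of order $r$.

We construct one pure strategy with two guarantees, both valid for every sequence of nature. The first is
$$\limsup_N \frac{|R(N)|}{N}\le 4\min_i\limsup_N \frac{R_i(N)}{N}.$$
This also holds with $N$ replaced by each function of a prescribed countable scale, such as the powers $N^\alpha$ with rational $\alpha\in(0,1]$. It extends to any countable family of pure strategies in place of the rows, their regret being measured by its range. The constant $4$ is the least that serves for all matrices. Unlike the bound of [4], ours is asymptotic: the time at which it takes effect depends on the sequence.

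The second guarantee needs no single good row. Count the intervals into which the first $N$ plays must be cut so that, on each, some row stays within $\delta N$ of the leader. For every sequence this count is $O(1/\delta)$, and for a sequence with averages it is eventually $1$. Our strategy has regret $o(N)$ as soon as the count, for large $N$, is $o(1/\delta)$ along some sequence of $\delta$ tending to $0$. Unless $A$ has a dominant row, no weaker bound on the count is enough.

Several devices are borrowed. Doubling, and the lower bound $4$ for a sequence of bids, belong to the online bidding problem [7]. Trusting the first unrefuted item of a list goes back to Gold [10], and our locked words are the locking sequences of Blum and Blum [6]. The phases in Lemma 1 follow the marking algorithms of [9].

**2. Example.** Let $A$ be the $2\times2$ identity matrix, so that the experimenter scores a point for each correct guess of a sequence of zeros and ones. If the ones have lower density $d_-$ and upper density $d_+$, the first guarantee reads
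$$\limsup_N |R(N)|/N\le 4\min\{(1-2d_-)^+,\ (2d_+-1)^+\}.$$

The rule suggested in [3] guesses, throughout $2^m<n\le2^{m+1}$, the symbol in the majority at time $2^m$. Let nature begin with $00$ and then, for $T=2,8,32,\dots$, play $T$ ones, $T$ zeros and $T/2$ pairs $10$. At the times $4T$ that rule's proportion of correct guesses tends to $1/6$. But the zeros never lead by more than $2$, so always guessing $1$ has bounded regret. Our strategy therefore has regret $o(N)$, and even $o(\log N)$ if the logarithm is put in the scale.

Now let nature play alternate runs of ones and zeros of lengths $1,2,4,\dots$. Then $d_-=1/3$ and $d_+=2/3$, and neither constant guess has regret $o(N)$. The count of intervals, however, is $O(\log(1/\delta))$. Our strategy has regret $o(N)$ on this sequence, and on every sequence whose column counts differ from it by $o(N)$.

**3. Main result.** Let $L>0$ bound the difference of any two entries in the same column of $A$. Every regret starts at $0$ and changes by at most $L$ per play. While two strategies choose the same rows, the difference of their regrets is constant. Put
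$$V_g(N)=\max_{0\le n\le N}R_g(n)-\min_{0\le n\le N}R_g(n).$$

A *scale* is a countable set of positive, nondecreasing, unbounded functions on the positive integers, in which the ratio of any two distinct members tends to $0$ or $\infty$.

For $\delta>0$, let $\kappa(\delta,N)$ be the least number of intervals in a partition of $\{1,\dots,N\}$ such that each interval $I$ has a row $i$ with $R_i(n)\le\delta N$ for all $n\in I$. Some row has regret $0$ at any given time, so $\kappa(\delta,N)\le L/\delta+1$. Define
$$\kappa(\delta)=\limsup_N\kappa(\delta,N),\qquad \zeta=\inf_{\delta>0}\delta\,\kappa(\delta).$$
These quantities depend only on $A$ and on nature's sequence.

THEOREM 1. *Let $\Phi$ be a scale containing the function $N$, and let $G$ be a countable family of pure strategies containing the constant ones. There is a pure strategy $f$ such that, for every sequence of nature and every $\varphi\in\Phi$,*
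$$\limsup_N\frac{|R_f(N)|}{\varphi(N)}\le4\inf_{g\in G}\limsup_N\frac{V_g(N)}{\varphi(N)}\le 4\min_i\limsup_N\frac{R_i(N)}{\varphi(N)},\tag{1}$$
*and*
$$\limsup_N\frac{|R_f(N)|}{N}\le16\,r\,\zeta.\tag{2}$$

The theorem of [3] follows, with a rate. If row $i$ is a best reply to a probability vector $q$, that is, $a_i\cdot q=F(q)$, then $R_i(N)\le L\|Q(N)-Nq\|_1$. Hence the average payoff of $f$ tends to $F(q)$ whenever $Q(N)/N\to q$. If $Q(N)=Nq+O(\varphi(N))$ for some $\varphi\in\Phi$, the total payoff is $NF(q)+O(\varphi(N))$. The experimenter need not know $q$ or $\varphi$.

LEMMA 1. *For each $\delta>0$ there is a pure strategy $g$ with $\limsup_N V_g(N)/N\le4r\delta\kappa(\delta)$ on every sequence.*

PROOF. Let $y_1=1$. For $m\ge0$ put $\theta=\delta2^{m+1}$, and divide the times $2^m\le t<2^{m+1}$ into phases, the first beginning at $2^m$. A row *survives* at time $t$ if its regret has been at most $\theta$ from the beginning of the current phase through $t$. When no row survives at $t$, a new phase begins at $t$, and in it the leader at time $t$ survives. Let $y_{t+1}$ be the least row surviving at $t$.

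The beginnings of two successive phases cannot lie in the same interval of a partition defining $\kappa(\delta,2^{m+1})$. So there are at most $\kappa(\delta,2^{m+1})$ phases. Each consists of at most $r$ runs in which the chosen row is constant.

Suppose row $i$ is chosen at the times $t,\dots,t'$ of a run. On $[t,t'+1]$ the difference $R_g-R_i$ is constant, and $0\le R_i\le\theta+L$. Adding the ranges of $R_g$ over the runs gives
$$V_g(N)\le L+\sum_{2^m<N} r\,\kappa(\delta,2^{m+1})\,(\delta2^{m+1}+L).$$
Since $\sum_{2^m<N}2^{m+1}<4N$, the lemma follows.

PROOF OF THEOREM 1. Adjoin to $G$ the strategies of Lemma 1 for all rational $\delta>0$. This can only strengthen (1). The argument has four parts.

PART 1. We define $f$. Let $\Psi$ consist of the functions $\alpha\varphi+b$, where $\varphi\in\Phi$, $\alpha$ is a positive rational and $b$ is a positive integer. The set $\Psi$ is countable and closed under doubling. The difference of any two of its members has constant sign (possibly zero) from some time on.

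List the pairs in $G\times\Psi$ as $(g_h,\psi_h)$, $h=1,2,\dots$, and call them *claims*. Claim $h$ *stands* at time $t$ if
$$V_{g_h}(u)+L\le\psi_h(u)\qquad(1\le u\le t).$$
Whether it does is determined by $x_1,\dots,x_t$.

Let $y_1=1$. The rest of the play is divided into stages. Each stage begins at a time $t$ with a *budget* $\tau>0$, and ends at the time $t'$ at which the next stage begins. The first stage has $t=1$ and $\tau=L$. A claim $h$ is *eligible* for the stage if it stands at $t$ and $\psi_h(t)<\tau$.

If no claim is eligible, the stage is empty: $t'=t$, and the next budget is $2\tau$.

Otherwise let $h$ be the least eligible claim. The experimenter copies $g_h$ on the plays $t+1,\dots,t'$, where $t'$ is the first time after $t$ at which one of the following holds:

(i) $h$ does not stand at $t'$, or some $k<h$ stands at $t'$ and has $\psi_k(t')\le\psi_h(t')$;

(ii) $\psi_h(t'-1)\ge\max(\tau,t^2)$.

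For $t<N\le t'$ put
$$c(N)=\max\{\tau,\psi_h(N-1)\}.$$
The next budget is $2c(t')$ if (i) holds. Otherwise it is $c(t')$, which then equals $\psi_h(t'-1)$.

Every stage ends, because $\psi_h$ is unbounded. At any time some claim stands (take $b$ large), so only finitely many empty stages occur in succession. Thus $f$ is a pure strategy, the starting times of the stages tend to infinity, and $c(N)$ is defined for every $N\ge2$.

In a nonempty stage, for $t\le u<t'$,
$$h\text{ stands at }u,\quad\text{and }\ \psi_k(u)>\psi_h(u)\ \text{ for every }k<h\text{ standing at }u.\tag{3}$$
For $u=t$ this holds because $h$ is the least eligible claim. For $u>t$ it holds because (i) has not yet occurred.

PART 2. We show that
$$|R_f(N)|\le(2+o(1))\,c(N).\tag{4}$$
For $t<N\le t'$, (3) gives
$$|R_f(N)-R_f(t)|\le V_{g_h}(N)\le V_{g_h}(N-1)+L\le\psi_h(N-1)\le c(N).$$
Let $e=(|R_f(t)|/\tau-1)^+$ be the *excess* of the stage. Then
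$$|R_f(N)|\le(1+e)\tau+c(N)\le(2+e)\,c(N).\tag{5}$$

Let $e'$ be the excess of the next stage. If the present stage is empty, then $e'\le e/2$. If it ends by (i), the next budget is $2c(t')$, and (5) again gives $e'\le e/2$. In the remaining case the next budget is $c(t')\ge t^2$, while $|R_f(t')|\le Lt+c(t')$. Hence $e'\le L/t$.

So $e'\le\max(e/2,L/t)$ in all cases. Since $t\to\infty$, the excesses tend to $0$, and (4) follows from (5).

PART 3. Suppose that claim $h_*$ stands at all times, and write $\psi_*=\psi_{h_*}$. We show that
$$c(N)\le2\psi_*(N)\quad\text{for all large }N.\tag{6}$$
Choose $t_0$ with the following two properties. Every claim $h\le h_*$ that stands at $t_0$ stands forever. The difference of any two of the functions $\psi_1,\dots,\psi_{h_*},2\psi_*$ has constant sign on $[t_0,\infty)$.

Consider only stages with $t\ge t_0$. Call such a stage *settled* if it is nonempty and its claim $h$ is at most $h_*$. Call it *tentative* otherwise.

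In a tentative stage $h_*$ is not eligible, so $\tau\le\psi_*(t)$. If the stage is nonempty, then $h>h_*$, and (3) gives $\psi_h(N-1)<\psi_*(N-1)$ for $t<N\le t'$. Thus $c(N)\le\psi_*(N)$ throughout the stage. Whether or not the stage is empty, the next budget is at most $2\psi_*(t')$.

In a settled stage (i) never occurs. Indeed, $h$ stands forever. Moreover, any $k<h$ that stands at a later time also stood at $t$, so $\psi_k(t)>\psi_h(t)$, and this inequality persists by the choice of $t_0$.

The budget after a settled stage is therefore $\psi_h(t'-1)\le\psi_h(t')$. If the next stage is also settled, with claim $k$, then $\psi_k(t')<\psi_h(t')$, and so $\psi_k<\psi_h$ on all of $[t_0,\infty)$. It follows that at most $h_*$ settled stages occur in succession. In particular, a tentative stage occurs.

We prove by induction that every stage after this one has $\tau\le2\psi_*(t)$. This has been shown for the successor of any tentative stage. If a settled stage has $\tau\le2\psi_*(t)$, then $\psi_h(t)<2\psi_*(t)$, and hence $\psi_h<2\psi_*$ from then on. So $c(N)\le2\psi_*(N)$ throughout that stage, and the next budget is at most $2\psi_*(t')$. This completes the induction and proves (6).

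PART 4. We deduce (1) and (2). Let $g\in G$ and $\varphi\in\Phi$, and let $\alpha>\limsup V_g(N)/\varphi(N)$ be rational. For a large enough integer $b$, the claim $(g,\alpha\varphi+b)$ stands at all times. By (4) and (6),
$$\limsup_N|R_f(N)|/\varphi(N)\le4\alpha.$$
This proves the first inequality in (1).

For a constant strategy, $R_i\ge0$ and $V_i(N)=\max_{n\le N}R_i(n)$. As $\varphi$ is nondecreasing and unbounded, $\limsup V_i/\varphi=\limsup R_i/\varphi$. This proves the second inequality.

Finally, take $\varphi(N)=N$ and apply Lemma 1. We get $\limsup|R_f(N)|/N\le16r\delta\kappa(\delta)$ for every rational $\delta>0$. Since $\kappa$ is nonincreasing, the infimum of $\delta\kappa(\delta)$ over rational $\delta$ is $\zeta$. This proves (2), and with it Theorem 1.

**4. Converse results.** A *limit frequency* of a sequence is a limit point of $Q(N)/N$. A row is *dominant* if it is a best reply to every probability vector.

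THEOREM 2. (a) *For every $C<4$ there is a matrix with the following property. Let $\varphi$ be positive, nondecreasing and unbounded, with $\varphi(N)/N$ nonincreasing. For every pure strategy $f$ there is a sequence on which $\rho=\min_i\limsup R_i(N)/\varphi(N)$ is finite and*
$$\limsup_N R_f(N)/\varphi(N)>C\rho.$$

(b) *Let $A$ be any matrix, and let $K$ be a nonempty convex set of probability vectors such that no row is a best reply to all of $K$. There are $\gamma,\eta>0$ with the following property. For every pure strategy $f$ and every integer $d\ge1$, there is a sequence whose limit frequencies all lie in $K$ and for which*
$$\kappa(\delta)\le1+\Big\lfloor\frac{\gamma}{d\delta}\Big\rfloor\quad\text{for all }\delta>0,\qquad\liminf_N\frac{R_f(N)}{N}\ge\frac{\eta}{d}.$$

The sequence in (b) has $\zeta\le\gamma/d$. So for each matrix without a dominant row, the linear dependence on $\zeta$ in (2) cannot be improved. We do not determine the best constant in (1) for a fixed number of rows, or whether the factor $r$ in (2) is needed.

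Lemma 2 is the known lower bound for online bidding. Its proof is the one credited to Y. Azar in [7]. Lemma 3 is standard.

LEMMA 2. *Let $1\le D<4$. There is a number $\Gamma$, depending only on $D$, with the following property. If $c_1,\dots,c_P$ are positive, and their partial sums satisfy $S_{p+1}\le Dc_p$ for $1\le p<P$, then $S_P\le\Gamma c_1$.*

PROOF. Put $u_p=S_{p+1}/S_p$. Then $u_1\le D$, and for $p\ge2$,
$$u_p\le D(1-1/u_{p-1})\le Du_{p-1}/4.$$
Thus $1<u_p\le D(D/4)^{p-1}$. This bounds $P$ in terms of $D$, and $S_P\le D^{P-1}c_1$.

LEMMA 3. *For each probability vector $p$ there is a sequence of columns with $Q(t)=tp+O(1)$.*

PROOF. At step $t+1$ take a column $j$ maximizing $(t+1)p_j-Q_j(t)$. These numbers sum to $1$, so the maximum is positive. By induction $Q_j(t)<tp_j+1$ for all $j$ and $t$. Since the counts sum to $t$, we also have $Q_j(t)>tp_j-s$.

PROOF OF THEOREM 2. Parts 1 and 2 prove (a), and Part 3 proves (b).

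PART 1. We may assume $C\ge1$. Choose $\lambda>1$ with $D=C\lambda^4<4$, and take $\Gamma$ from Lemma 2. Choose $r\ge3$ with
$$(1-2/r)^{-1}<\lambda,\qquad\lambda^{r-1}>4\Gamma.$$
The matrix has rows $1,\dots,r$ and columns $0,1,\dots,r$, with $a(i,i)=-1$ and all other entries $0$. Thus
$$R_l(N)=Q_l(N)-\min_{i\ge1}Q_i(N),\qquad R_f(N)=\#\{n\le N:y_n=x_n\}-\min_{i\ge1}Q_i(N).$$

Suppose, to the contrary, that $\limsup R_f/\varphi\le C\rho$ on every sequence with $\rho$ finite. Put $\rho_l=\varepsilon\lambda^l$ for $1\le l\le r$, where $\varepsilon>0$ is so small that $\lambda C\rho_r\varphi(1)\le1/r$.

We use the following terms for words, that is, finite sequences of columns.

- A word of length $n$ is *$m$-safe* if $R_l(n)\le\rho_l\varphi(n)$ for all $l\ge m$.
- An *$m$-extension* of a word $w$ is a word beginning with $w$, all of whose initial segments of length at least $|w|$ are $m$-safe.
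- An $m$-safe word is *$m$-locked* if each of its $m$-extensions, of length $n$ say, has $R_f(n)\le\lambda C\rho_m\varphi(n)$.

An $m$-extension is also an $l$-extension for $l>m$, and an $m$-extension of an $m$-locked word is $m$-locked. Appending zeros to an $m$-safe word gives an $m$-extension. Appending enough zeros to any word makes it $m$-safe.

Every $m$-safe word $w$ has an $m$-locked $m$-extension. If not, we could repeatedly pass to an $m$-extension that violates the bound on $R_f$, and then append a zero. The resulting infinite sequence would have $\rho\le\rho_m$ and $\limsup R_f/\varphi\ge\lambda C\rho_m$, contrary to our supposition.

Start with the word $0$. For $m=r,r-1,\dots,1$ in turn, append zeros until the word is $m$-safe, and then pass to an $m$-locked $m$-extension. Each step preserves the earlier locks. We obtain one word $w$ that is $m$-locked for every $m$.

PART 2. Put $B=|w|$. Let nature play $w$, then zeros up to a large time $T$, and thereafter $x_n=y_n$. She can do this because $f$ is pure. Let $z_l(t)$ be the number of times column $l$ occurs in the plays $T+1,\dots,T+t$. Then $\sum_{l\ge1}z_l(t)=t$, and
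$$R_l(T+t)\le B+z_l(t),\qquad R_f(T+t)\ge(1-1/r)t-B.$$

Put $b_l=\lfloor\rho_l\varphi(T)\rfloor-B$. If $z_l(t)\le b_l$ for all $l\ge m$, the first $T+t$ plays form an $m$-extension of $w$. Since $\varphi(T+t)\le\varphi(T)+t\varphi(1)$, it follows that
$$(1-1/r)t-B\le\lambda C\rho_m\varphi(T+t)\le\lambda C\rho_m\varphi(T)+t/r.$$
Now $b_l\sim\rho_l\varphi(T)$ as $T\to\infty$. We may therefore fix $T$ so large that all $b_l$ are positive, $b_{l+1}\le\lambda^2b_l$, $b_r>4\Gamma b_1$, and, for every $m$ and $t$,
$$z_l(t)\le b_l\ \text{ for all }l\ge m\quad\Longrightarrow\quad t\le C\lambda^2b_m.\tag{7}$$

Let $l_0=0$. As long as $l_p<r$, let $t_{p+1}$ be the last $t$ such that $z_l(t)\le b_l$ for all $l>l_p$. It exists by (7). Let $l_{p+1}$ be the column played at time $T+t_{p+1}+1$. Then $l_{p+1}>l_p$ and $z_{l_{p+1}}(t_{p+1})=b_{l_{p+1}}$. The $t_p$ are nondecreasing, and the construction stops at some $P$ with $l_P=r$.

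Put $c_p=b_{l_p}$. Counting the plays of the columns $l_1,\dots,l_{p+1}$ and using (7), we find
$$c_1+\dots+c_{p+1}\le t_{p+1}\le C\lambda^2\,b_{l_p+1}\qquad(0\le p<P).$$
For $p=0$ this gives $c_1\le4b_1$. For $p\ge1$ the right side is at most $Dc_p$. By Lemma 2, $b_r=c_P\le\Gamma c_1\le4\Gamma b_1$. This contradicts the choice of $T$, and proves (a).

PART 3. The function $F$ is not affine on $K$. If it were, a best reply to a point of the relative interior of $K$ would be a best reply to all of $K$. So $F$ has a corner on some segment in $K$. That is, there are $q$ and $v$ with $q\pm v\in K$, and rows $i_+$ and $i_-$, such that
$$F(q+uv)=a_{i_\pm}\cdot(q+uv)\qquad(0\le\pm u\le1),$$
and the slopes $\beta_\pm=a_{i_\pm}\cdot v$ satisfy $\gamma=\beta_+-\beta_->0$.

Choose $\beta\in(\beta_-,\beta_+)$ different from every $a_i\cdot v$, and put $\eta=\min_i|a_i\cdot v-\beta|$. Let $e_i=1$ if $a_i\cdot v<\beta$, and $e_i=-1$ otherwise. Then
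$$e_i\,a_i\cdot v\le e_i\beta-\eta,\qquad F(q+uv)\ge F(q)+\beta u\quad(|u|\le1).\tag{8}$$

For each row $i$ and each $e\in\{-1,0,1\}$, take a separate copy of the sequence of Lemma 3 for the vector $q+ev$. At play $n$ nature computes $y_n$. She sets $\epsilon_n=e_{y_n}$ if $d$ divides $n$, and $\epsilon_n=0$ otherwise. She then plays the next unused term of the sequence belonging to $(y_n,\epsilon_n)$.

Let $U_N=\epsilon_1+\dots+\epsilon_N$. Then $Q(N)=Nq+U_Nv+O(1)$ and $|U_N|\le N$, so every limit frequency lies in $K$. By (8),
$$\sum_{n=1}^Na(y_n,x_n)=\sum_{n=1}^Na_{y_n}\cdot(q+\epsilon_nv)+O(1)\le NF(q)+\beta U_N-\eta N/d+O(1),$$
while $F(Q(N))\ge NF(q)+\beta U_N-O(1)$. Hence $R_f(N)\ge\eta N/d-O(1)$.

It remains to bound $\kappa$. We have
$$R_{i_+}(n)=\gamma\,(-U_n)^++O(1),\qquad R_{i_-}(n)=\gamma\,(U_n)^++O(1).$$
Let $p=1+\lfloor\gamma/(d\delta)\rfloor$, and cut $\{1,\dots,N\}$ into $p$ intervals whose lengths differ by at most $1$. On each interval $U$ varies by at most $N/(pd)+O(1)$. Choose $i_+$ or $i_-$ according to the sign of $U$ at the left end of the interval. The regret of that row on the interval is at most $\gamma N/(pd)+O(1)$, which is less than $\delta N$ for large $N$. Thus $\kappa(\delta)\le p$, and Theorem 2 is proved.

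COROLLARY. (a) *If pure strategies suffice for each of countably many classes, they suffice for the union.*

(b) *Let $K$ be a nonempty convex set of probability vectors. Pure strategies suffice for the sequences whose limit frequencies all lie in $K$ if and only if some row is a best reply to all of $K$.*

(c) *Suppose $A$ has no dominant row, and let $k(\delta)$ be a positive integer for each $\delta>0$. Pure strategies suffice for the sequences satisfying $\kappa(\delta)\le k(\delta)$ for all $\delta$ if and only if $\inf_\delta\delta k(\delta)=0$.*

PROOF. For (a), put one successful strategy for each class into $G$ and apply (1), noting that $R_g=o(N)$ implies $V_g=o(N)$.

In (b), a common best reply $i$ has $R_i=o(N)$ on the whole class, by the continuity of $F$. The converse is Theorem 2(b).

In (c), sufficiency follows from (2). If the infimum is positive, apply Theorem 2(b) to the whole simplex, with $d$ so large that $\gamma/d<\inf_\delta\delta k(\delta)$. Then $1+\lfloor\gamma/(d\delta)\rfloor\le k(\delta)$ for all $\delta$. So every pure strategy has regret of order $N$ on some sequence of the class.
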